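# The Kagan and Darmois–Skitovich theorems on quasi-Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** On Banach spaces, the Darmois–Skitovich theorem and its extension by A. Kagan to $m$ linear forms are proved by means of characteristic functionals. A quasi-Banach space may have no nonzero continuous linear functional. We prove that both theorems nevertheless hold on every real separable quasi-Banach space, provided that the coefficients are bounded injective operators with closed range. Kagan's condition is expressed here by a convolution identity, and no moments are assumed. We also obtain the Cramér theorem and, under invertibility conditions on the coefficients, the Heyde theorem. On the other hand, for each $0<p<1$ we construct a separable $p$-Banach space that carries non-Gaussian strictly stable distributions of every index $\alpha>0$. In particular, the Pólya characterization of the Gaussian distribution fails on this space.

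## 1. Introduction

The starting point of our subject is the following result of 1953.

**The Darmois–Skitovich theorem** ([3], [20]). *Suppose that real random variables $\xi_1,\dots,\xi_n$ are independent, and that two linear forms in them, all of whose coefficients are nonzero, are independent too. Then each $\xi_i$ is Gaussian.*

S.G. Ghurye and I. Olkin [9] proved it for random vectors in $\mathbb R^d$ and invertible matrices. W. Krakowiak [14] proved it for separable Banach spaces and invertible operators. M. Myronyuk [16] found another proof of Krakowiak's result and obtained the Heyde theorem in the same setting. For locally compact Abelian groups see the book of G. Feldman [6].

A. Kagan replaced the independence of the forms by a weaker condition. A distribution on $\mathbb R^m$ is in his class $\mathcal D_{m,m-1}$ if its characteristic function is a product $R_1\cdots R_m$ of continuous functions, where $R_j(0)=1$ and $R_j$ does not depend on the $j$-th variable.

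**The Kagan theorem** ([11]). *Suppose that $m$ linear forms with nonzero coefficients in independent real random variables $\xi_1,\dots,\xi_n$ have a joint distribution in $\mathcal D_{m,m-1}$. Then each $\xi_i$ is Gaussian.*

Feldman [7] proved a group analogue. Myronyuk [17] treated separable Banach spaces and injective coefficients satisfying a pairwise intersection condition. She proved the theorem for reflexive spaces, and for quasireflexive spaces when the characteristic functionals do not vanish. She also asked how wide the class of admissible spaces can be. Her restrictions on the space come from the need to have enough functionals in the range of an adjoint operator.

This raises the question whether these theorems depend on duality at all. The question becomes essential for quasi-Banach spaces. For example, $L^p[0,1]$ with $0<p<1$ and all its quotients have trivial dual. On such a space all distributions have the same characteristic functional, so none of the proofs mentioned above applies.

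We prove that the Kagan and Darmois–Skitovich theorems hold on **every** real separable quasi-Banach space when the coefficients are injective and have closed range (Theorem 3.1). For such coefficients no reflexivity, non-vanishing or intersection condition is needed. We do not treat non-closed ranges or $Q$-independent variables, both of which are allowed in [17].

There is no general principle that transfers characterization theorems to this setting. The Pólya theorem [18] says that $\xi$ is Gaussian if $(\xi+\xi')/\sqrt2$ is distributed as $\xi$, where $\xi'$ is an independent copy. It passes at once from the line to separable Banach spaces, but we show that it fails on some separable quasi-Banach spaces. These spaces even carry nondegenerate stable distributions of every index greater than $2$ (Theorem 3.3).

Gaussian measures without local convexity were studied by T. Byczkowski [1] and by Byczkowski and T. Inglot [2]. The closest general result is due to B. Tsirelson [21]: a Brownian motion in a separable F-space is a Gaussian process. There, a decomposition into small independent increments is given in advance, while independence of two general linear forms provides no such decomposition. To our knowledge, the Darmois–Skitovich theorem on an arbitrary separable quasi-Banach space was not known even for scalar coefficients.

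Our proof first applies the finite difference method to distributions themselves. This gives a convolution identity with a common factor that we cannot cancel. We show that the identity nevertheless forces tightness of normalized sums. Tightness allows us to define mean values and to split off a Gaussian part of each variable. A descending induction then shows that the remainder is constant.

## 2. Notation and definitions

The word *space* will mean a real separable quasi-Banach space; for standard facts see [13]. By the Aoki–Rolewicz theorem, the topology is given by a complete metric $\|x-y\|$ such that, for some $0<p\le1$,
$$\|x+y\|\le\|x\|+\|y\|,\qquad \|sx\|=|s|^p\|x\|.$$
We always use this $p$-homogeneous norm and speak of a $p$-Banach space. Finite products carry the sum of the norms. Operators are linear and bounded. By the open mapping theorem, an injective operator with closed range is bounded below.

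We write $\mathcal L(\xi)$ for the distribution of $\xi$, and $B\mu$ for the image of a distribution $\mu$ under an operator $B$. The image of $\mu$ under $x\mapsto sx$ is denoted by $\mu_s$. An independent copy of $\xi$ is denoted by $\xi'$, and the sum of $N$ independent copies by $S_N(\xi)$. We call $\xi$, or its distribution, *integrable* if $\mathbf E\|\xi\|<\infty$. It has *all moments* if $\mathbf E\|\xi\|^k<\infty$ for every $k$.

We shall often use the following observation. If two families of random variables have tight distributions, then so do their differences, whatever the dependence between them.

**Definition 2.1.** A random variable in $X$ is *Gaussian* if it is distributed as the sum of an a.s. convergent series $x_0+\sum_{k\ge1}g_kx_k$, where $x_k\in X$ and the $g_k$ are independent standard normal variables.

On a Banach space this is equivalent to the usual definition. If $\xi$ is Gaussian, then $\xi+\xi'$ and $\xi-\xi'$ are independent.

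For $S\subset\{1,\dots,m\}$, let $\pi_S$ be the operator on $X^m$ that replaces the coordinates with indices in $S$ by zero.

**Definition 2.2.** A distribution $\mu$ on $X^m$ belongs to the class $\mathcal K_m$ if
$$\mathop{\ast}_{|S|\ \mathrm{even}}\pi_S\mu=\mathop{\ast}_{|S|\ \mathrm{odd}}\pi_S\mu.\tag{1}$$

For $m=2$ this says exactly that the two coordinates are independent. If $X$ is a Banach space, then $\mathcal K_m$ contains the class $\mathcal D_{m,m-1}$ of [11], [17]. Indeed, the pairing $S\leftrightarrow S\triangle\{j\}$ shows that the factor $R_j$ contributes equally to the characteristic functionals of the two sides of (1). For the description of Kagan's classes through marginals, compare [22].

**Definition 2.3.** Linear subspaces $G$ and $H$ are *transversal* if there is $c$ such that $\|x\|\le c\|x+y\|$ for all $x\in G$, $y\in H$.

In this case their closures are transversal too. The sum of the closures is closed, and the projections onto the two summands are bounded.

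For a convolution semigroup $\mathcal S$, let $\mathrm{Gr}(\mathcal S)$ be its Grothendieck group, written additively. Thus $[\mu*\nu]=[\mu]+[\nu]$, and $[\mu]=[\nu]$ if and only if $\mu*\rho=\nu*\rho$ for some $\rho\in\mathcal S$. For a function $\psi$ between Abelian groups, put $\Delta_h\psi(f)=\psi(f+h)-\psi(f)$.

We use two classical theorems, only for real random variables (see [12, Ch. 1]).

**Proposition 2.1** (Marcinkiewicz). *If a characteristic function coincides near zero with the exponential of a polynomial, then it is Gaussian.*

**Proposition 2.2** (Cramér). *If a finite sum of independent real random variables is Gaussian, then every summand is Gaussian.*

## 3. The main results

**Theorem 3.1.** *Let $X$ be a real separable quasi-Banach space, and let $m\ge2$. Let $A_{ji}$, $1\le j\le m$, $1\le i\le n$, be injective operators on $X$ with closed range. Let $\xi_1,\dots,\xi_n$ be independent random variables in $X$, and put*
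$$L_j=A_{j1}\xi_1+\dots+A_{jn}\xi_n.$$
*If the distribution of $(L_1,\dots,L_m)$ belongs to $\mathcal K_m$, then all $\xi_i$ are Gaussian. In particular, this is so if $m=2$ and $L_1,L_2$ are independent.*

We deduce it from a more general statement, which is proved in Section 4.

**Theorem 3.2.** *Let $G_1,\dots,G_n$ be closed subspaces of a real separable quasi-Banach space $Y$. Let $U_1,\dots,U_q,V_1,\dots,V_q$ be operators on $Y$ such that $G_i$ is transversal to $U_kG_j$ and to $V_kG_j$ for all $i,j,k$. Let $\xi_i$ be independent random variables with values in $G_i$, and put $L=\xi_1+\dots+\xi_n$ and $\mu=\mathcal L(L)$. If*
$$\mu*U_1\mu*\dots*U_q\mu=V_1\mu*\dots*V_q\mu,\tag{2}$$
*then each $\xi_i$ is a Gaussian random variable in $G_i$.*

Some of the operators may be zero, so the numbers of nontrivial factors in (2) are arbitrary.

**Proof of Theorem 3.1.** Put $T_ix=(A_{1i}x,\dots,A_{mi}x)$ and $G_i=T_iX\subset X^m$. Every $A_{ji}$ is bounded below. Hence $T_i$ is an isomorphism onto the closed subspace $G_i$, and $G_i$ is transversal to each subspace $\{x_j=0\}$. If $S\ne\emptyset$, the range of $\pi_S$ lies in one of these subspaces. Thus (1) is an equation of the form (2) for the variables $T_i\xi_i$. $\square$

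**Corollary 3.1** (the Heyde theorem). *Let $\xi_1,\dots,\xi_n$ be independent random variables in a real separable quasi-Banach space. Let $A_i,B_i$ be operators such that $A_i$ and $B_iA_i^{-1}+B_jA_j^{-1}$ are invertible for all $i,j$, including $i=j$. If the conditional distribution of $\sum B_i\xi_i$ given $\sum A_i\xi_i$ is symmetric, then all $\xi_i$ are Gaussian.*

**Proof.** Let $G_i$ be the graph of $D_i=B_iA_i^{-1}$, and let $V(x,y)=(x,-y)$. The joint distribution $\mu$ of the two forms satisfies $\mu=V\mu$. If $(x,D_ix)+(y,-D_jy)=(z_1,z_2)$, then $(D_i+D_j)x=z_2+D_jz_1$. So $G_i$ is transversal to $VG_j$, and Theorem 3.2 applies. $\square$

**Corollary 3.2** (the Cramér theorem). *If the sum of two independent random variables in a real separable quasi-Banach space is Gaussian, then both are Gaussian.*

**Proof.** The two forms $(\xi_1+\xi_2)\pm(\xi_1'+\xi_2')$ are independent. Apply Theorem 3.1. $\square$

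The next theorem is proved in Section 5.

**Theorem 3.3.** *Let $0<p<1$, and let $b_N\ge1$ increase to infinity. There is a real separable $p$-Banach space $X$ with the following properties.*

*(a) Some symmetric random variable $\zeta$ with values in a compact subset of $X\setminus\{0\}$ satisfies $\mathbf E\|S_N(\zeta)\|=O(b_N)$.*

*(b) For every $\alpha>0$ there is a symmetric non-Gaussian random variable $\xi$ in $X$ such that*
$$\mathcal L(s\xi+u\xi')=\mathcal L\big((s^\alpha+u^\alpha)^{1/\alpha}\xi\big),\qquad s,u>0.$$

The case $\alpha=2$ disproves the Pólya theorem on $X$. For $\alpha>2$, every Borel linear functional on a Borel subspace carrying $\xi$ vanishes at $\xi$ a.s., because the line has no nondegenerate $\alpha$-stable distribution. So even measurable linear functionals cannot in general replace the dual space. Indices greater than $2$ are known to occur on convex cones, for instance when addition is replaced by the maximum [4]. In Theorem 3.3 the addition is that of a vector space.

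**Remark 3.1.** Our proof of Theorem 3.2 uses the $p$-homogeneity of the norm, in particular for the convergence of the series in Section 4.2. We do not know whether Theorem 3.1 holds on all separable F-spaces.

## 4. Proof of Theorem 3.2

### 4.1. Moments and finite differences

Let $H_1,\dots,H_l$ be the closures of all the subspaces $U_kG_j$ and $V_kG_j$. The first lemma uses the squaring argument familiar from Fernique's theorem [8].

**Lemma 4.1.** *Under the assumptions of Theorem 3.2, each $\xi_i$ has all moments. Every Gaussian random variable has all moments.*

**Proof.** Put $W=\bigcup_jH_j$ and $\tau(t)=\max_i\mathbf P(\|\xi_i\|>t)$. The left side of (2) is the distribution of $\xi_i+\eta$, where $\eta$ is independent of $\xi_i$. By transversality,
$$\operatorname{dist}(\xi_i+\eta,W)\ge c^{-1}\|\xi_i\|-\|\eta\|.$$
For large $t$, this distance therefore exceeds $t$ with probability at least $\frac12\mathbf P(\|\xi_i\|>2ct)$.

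The right side of (2) is the distribution of a sum of $qn$ independent terms. Each of them lies in $W$ and is distributed as some $V_k\xi_j$. If the distance of the sum from $W$ exceeds $t$, then at least two terms have norm greater than $t/(qn)$.

Consequently there is $A>1$ such that $\tau(At)\le A\tau(t)^2$ for all large $t$. Choose a large $t_0$ with $A\tau(t_0)\le\frac12$. Then $A\tau(A^kt_0)\le2^{-2^k}$ for all $k$, which proves the first assertion.

For a Gaussian $\xi$, apply this to $(\xi,\xi)$ and $(\xi',-\xi')$, whose sum has independent coordinates. $\square$

A *form* with values in a space $F$ will mean a finite sum $\sum_kB_k\eta_k$. Here $B_k:Y\to F$ are operators, and the $\eta_k$ are independent, each distributed as one of the $\xi_i$. The next lemma adapts the finite difference method of [5], [16].

**Lemma 4.2.** *Under the assumptions of Theorem 3.2, there are a space $F$ containing $Y$ isomorphically as a closed subspace, an integer $r\ge2$, and a form $(R_1,R_2)$ with values in $F^2$, such that for all real $s,u$*
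$$\mathcal L(sR_1+uR_2)*\mathop{\ast}_{k\ \mathrm{even}}\mu_{s+ku}^{*\binom rk}
=\mathcal L(sR_1+uR_2)*\mathop{\ast}_{k\ \mathrm{odd}}\mu_{s+ku}^{*\binom rk},\tag{3}$$
*where $0\le k\le r$.*

**Proof.** We first use a pushout in place of the Hahn–Banach theorem. Let $\Pi_{ij}$ be the projection of $G_i+H_j$ onto $G_i$ along $H_j$. Put $F=(Y\oplus Y^{nl})/Z$, where $Z$ is the closed subspace
$$Z=\Big\{\Big(-\sum_{i,j}\Pi_{ij}z_{ij},\ (z_{ij})_{i,j}\Big):\ z_{ij}\in G_i+H_j\Big\}.$$
Let $J$ and $h_{ij}$ be the operators from $Y$ to $F$ induced by the first summand and by the summand with index $(i,j)$. The inequality
$$\|y\|\le\Big\|y-\sum\Pi_{ij}z_{ij}\Big\|+c\sum\|z_{ij}\|$$
shows that $J$ is an isomorphic embedding. We identify $Y$ with $JY$. By construction, $h_{ij}=J$ on $G_i$ and $h_{ij}=0$ on $H_j$.

Let $\mathcal S$ be the semigroup of distributions of forms with values in $F^2$. On the additive group of operators $f:Y\to F^2$, consider the function $\Psi(f)=[f\mu]\in\mathrm{Gr}(\mathcal S)$. By independence and (2),
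$$\Psi(f)=\sum_i[\mathcal L(f\xi_i)]=\sum_{k,i}\big([\mathcal L(fV_k\xi_i)]-[\mathcal L(fU_k\xi_i)]\big).\tag{4}$$

Translations of the argument generate a commutative ring acting on such functions. Let $I_i$ be its ideal generated by all $\Delta_g$ with $g|_{G_i}=0$. Define $I_j'$ in the same way for $H_j$. The two expressions in (4) show that both $I_1\cdots I_n$ and $I_1'\cdots I_l'$ annihilate $\Psi$.

Put $e=(0,J)=(0,J-h_{ij})+(0,h_{ij})$. Since $\Delta_{g+h}=\Delta_g+\Delta_h+\Delta_g\Delta_h$, we have $\Delta_e\in I_i+I_j'$ for all $i,j$. Multiplying first over $j$ and then over $i$, we get
$$\Delta_e^l\in I_i+I_1'\cdots I_l',\qquad \Delta_e^{nl}\in I_1\cdots I_n+I_1'\cdots I_l'.$$
So $\Delta_e^r\Psi=0$ for $r=\max(nl,2)$. At the point $(J,0)$ this reads
$$\sum_{k=0}^r(-1)^k\binom rk[\mathcal L(L,kL)]=0.$$
Write this as a convolution identity with a common factor $\mathcal L(R_1,R_2)\in\mathcal S$, and apply the map $(x,y)\mapsto sx+uy$. $\square$

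### 4.2. Normalized sums

Let $\nu$ be an integrable distribution. Let $a=\sum_{k\ge0}a_kt^k$ be a formal power series with bounded nonnegative integer coefficients. Put
$$\nu^a=\mathcal L\Big(\sum_{k\ge0}2^{-k}\sum_{i=1}^{a_k}\eta_{ki}\Big),$$
where the $\eta_{ki}$ are independent with distribution $\nu$. Then $\nu^{a+b}=\nu^a*\nu^b$.

Since $\sum2^{-kp}<\infty$, the series converges in mean, uniformly over all $a$ whose coefficients have a given bound. The corresponding distributions $\nu^a$ therefore form a tight family, and their mean norms are bounded.

For $P\in\mathbb Z[t]$, write $P=P^+-P^-$ by separating the positive and negative coefficients. We say that $P$ *annihilates* $\nu$ if
$$\nu^{P^+}*\rho=\nu^{P^-}*\rho\tag{5}$$
for some integrable distribution $\rho$. Put
$$P_d(t)=\prod_{j=d}^r(1-2^jt)\quad(2\le d\le r),\qquad P_{r+1}=1.$$

**Lemma 4.3.** *If integrable random variables $L,R_1,R_2$ satisfy (3) with $\mu=\mathcal L(L)$, then $P_2$ annihilates $\nu=\mathcal L(L-L')$.*

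**Proof.** We work in the Grothendieck group of integrable distributions. By (3), the function $\psi(k)=[\mu_k]$ on $\mathbb Z$ satisfies $\Delta_1^r\psi=0$, and $\psi(0)=0$. Newton's formula gives
$$[\nu_k]=\psi(k)+\psi(-k)=\sum_{j=1}^{r-1}\Big(\binom kj+\binom{-k}j\Big)\Delta_1^j\psi(0).$$
Each coefficient here is an integer-valued polynomial in $k$ that is a rational linear combination of $k^2,\dots,k^r$.

Write $P_2=\sum c_it^i$. Then $\sum_ic_i(2^{r-i})^d=0$ for $2\le d\le r$. Hence $\sum_ic_i[\nu_{2^{r-i}}]=0$. Dilation by $2^{-r}$ gives (5). $\square$

The point of the next lemma is that one common factor serves for all consequences of (5). The rounding used in its proof is the device by which real numbers are represented by integer power series in the work of Harbater [10] and of Clausen and Scholze [19].

**Lemma 4.4.** *Let $\eta$ be integrable, let $2\le d\le r$, and let $P_d$ annihilate $\nu=\mathcal L(\eta)$. Put $Z_K=2^{-K}S_{2^{dK}}(\eta)$.*

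*(a) The distributions of the $Z_K$ are tight, and $\mathbf E\|S_N(\eta)\|=O(N^{p/d})$.*

*(b) If $Z_K\to0$ in distribution, then $P_{d+1}$ annihilates $\nu$.*

**Proof.** Write $P=P_d$, and take $\rho$ from (5). Let $c$ be the sum of the absolute values of the coefficients of $P$. Put $e=\sum_{k\ge0}t^k$ and $\kappa=\nu^{2ce}*\rho^e$. The distribution $\kappa$ is integrable. We claim that, for polynomials $a,b$ with nonnegative integer coefficients,
$$a-b\in P\,\mathbb Z[t]\quad\Longrightarrow\quad\nu^a*\kappa=\nu^b*\kappa.\tag{6}$$

Let $a-b=Pv$. Round down the coefficients of $sv$ as $s$ runs from $0$ to $1$, making simultaneous changes one at a time. We obtain integer polynomials $0=v_0,v_1,\dots,v_M=v$. Consecutive ones differ by some $\pm t^k$, and each is coefficientwise within $1$ of some $sv$.

Since $b+sPv=(1-s)b+sa$, all coefficients of $x_j=b+2ce+Pv_j$ are at least $c$. Hence $\nu^{x_j}*\rho^e$ has either side of the identity
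$$\nu^{t^kP^+}*\rho^{t^k}=\nu^{t^kP^-}*\rho^{t^k}$$
as a convolution factor. This identity is a dilation of (5). Replacing one side by the other gives $\nu^{x_j}*\rho^e=\nu^{x_{j+1}}*\rho^e$. This proves (6).

(a) The distribution of $Z_K$ is $\nu^{(2^dt)^K}$. Divide with remainder in $\mathbb R[t]$:
$$(2^dt)^K=Pv^*+w,\qquad\deg w<\deg P.$$
At the simple roots $2^{-j}$ of $P$ we have $w(2^{-j})=2^{(d-j)K}\in(0,1]$. So the coefficients of $w$ are bounded independently of $K$.

Round $v^*$ to an integer polynomial $v$. Then
$$b=(2^dt)^K-Pv=w+P(v^*-v)$$
has integer coefficients, again bounded independently of $K$. By (6),
$$\mathcal L(Z_K)*\nu^{b^-}*\kappa=\nu^{b^+}*\kappa.$$
Thus $Z_K$ is distributed as a difference of two variables whose distributions lie in a fixed tight family with bounded mean norms. This gives tightness and $\sup_K\mathbf E\|Z_K\|<\infty$. The estimate for $S_N$ follows by writing $N$ in base $2^d$.

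(b) Put $Q=P_{d+1}$. Apply (6) to
$$a=Q^++(2^dt)^KQ^-,\qquad b=Q^-+(2^dt)^KQ^+.$$
Their difference $Q\,(1-(2^dt)^K)$ belongs to $P\,\mathbb Z[t]$. The distributions $\nu^{(2^dt)^KQ^\pm}$ are convolutions of a fixed number of fixed dilations of $\mathcal L(Z_K)$, so they tend to $\delta_0$. In the limit, $\nu^{Q^+}*\kappa=\nu^{Q^-}*\kappa$. $\square$

### 4.3. Mean values and the Gaussian part

The Bochner integral is not available without local convexity, so we define mean values by the law of large numbers. For $0<\theta\le\frac12$ put
$$\beta_\theta(\xi)=\sup_NN^{-\theta p}\,\mathbf E\|S_N(\xi)\|.$$
This quantity is subadditive in $\xi$. Constants in this subsection may depend on $p$ and $\theta$.

**Lemma 4.5.** *If $\beta=\beta_\theta(\xi-\xi')<\infty$, then there is a vector $z$ such that $\beta_\theta(\xi-z)\le c\beta$. In particular, $S_N(\xi)/N\to z$ in probability.*

**Proof.** For the partial sums of one sequence of independent copies,
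$$\mathbf E\|2^{-k-1}S_{2^{k+1}}-2^{-k}S_{2^k}\|\le\beta\,2^{-kp(1-\theta)}.$$
So $2^{-k}S_{2^k}$ converges a.s., and its limit $z$ is constant by the zero-one law. Summation gives $\mathbf E\|S_{2^k}-2^kz\|\le c\beta2^{k\theta p}$. For general $N$, use its binary expansion. $\square$

Let $\xi$ be defined on $(\Omega,\mathbf P)$. For a probability density $w$ on $\Omega$, the symbol $\mathbf E_w$ means that the independent copies of $\xi$ are sampled from $w\mathbf P$.

**Lemma 4.6.** *Let $\beta=\beta_\theta(\xi)<\infty$.*

*(a) There is a linear map $C_\xi$ from $L^\infty(\mathbf P)$ to the space of values of $\xi$ such that $C_\xi1=0$ and, for every density $w\le M$,*
$$\mathbf E_w\|S_N(\xi)-NC_\xi w\|\le c_M\beta N^{\theta p}.\tag{7}$$

*(b) Let $w_0\le2$ and $w_1=(1+h)w_0$ be densities, where $|h|\le\delta\le1$. Suppose that $C_\xi w_1=C_\xi w_0$. Then, for every bounded $1$-Lipschitz function $\Phi$,*
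$$|\mathbf E_{w_1}\Phi(S_N(\xi))-\mathbf E_{w_0}\Phi(S_N(\xi))|\le c\beta(\delta N)^{\theta p}.\tag{8}$$

**Proof.** (a) We may take $M$ to be an integer. Sample $M^2N$ independent pairs $(\omega,\omega')$ from $\mathbf P\otimes\mathbf P$, and accept each with probability $w(\omega)w(\omega')/M^2$. The number accepted is binomial with integer mean $N$, so it is at least $N$ with probability at least $\frac12$.

On this event, let $T$ be the sum of $\xi(\omega)-\xi(\omega')$ over the first $N$ accepted pairs. Otherwise put $T=0$. Let $S$ be the same sum over all pairs. The acceptance rule is symmetric in $\omega,\omega'$, so $S-2T$ is distributed as $S$. Therefore
$$\mathbf E\|2T\|\le2\,\mathbf E\|S\|\le4\beta(M^2N)^{\theta p}.$$
Conditionally on the above event, $T$ is distributed as $S_N(\xi-\xi')$ with sampling from $w\mathbf P$. Lemma 4.5 now gives a vector $C_\xi w$ satisfying (7).

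This vector is the limit in probability of $S_N/N$. Splitting a sample from a mixture into its two parts shows that $w\mapsto C_\xi w$ is affine on bounded densities. It therefore extends uniquely to a linear map on $L^\infty$. Finally, $C_\xi1=0$ because $\beta<\infty$.

(b) Write $w_1=(1-\delta)w_0+\delta w$, where $w=(1+h/\delta)w_0\le4$ is a density with $C_\xi w=C_\xi w_0$. We can couple the two sums so that they differ only in $N'$ terms, where $N'$ is binomial with parameters $N,\delta$. These terms are sampled from $w\mathbf P$ in one sum and from $w_0\mathbf P$ in the other. By (7), the mean norm of the difference is at most $c\beta\,\mathbf E(N')^{\theta p}\le c\beta(\delta N)^{\theta p}$. $\square$

The description of $C_\xi w$ as a limit of averages shows that $C_\xi$ does not depend on $\theta$. It also gives the first two of the following properties. The third follows from (7) with $N=1$.

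* **(C1)** $C_{\xi+\eta}=C_\xi+C_\eta$, and $C_{B\xi}=BC_\xi$ for every operator $B$. If $g\in L^2$ is centred and $x$ is a vector, then $C_{gx}f=\mathbf E[fg]\,x$.
* **(C2)** $C_\xi f=C_\xi\mathbf E[f\,|\,\xi]$. The vector $C_\xi(\varphi(\xi))$ depends only on $\varphi$ and $\mathcal L(\xi)$, and not on the underlying probability space.
* **(C3)** $\|C_\xi f\|\le c_f\,\beta_\theta(\xi)$ for each $f\in L^\infty$, with $c_f$ independent of $\xi$.

Call $\xi$ *regular* if $\beta_{1/2}(\xi)<\infty$ and the distributions of $2^{-K}S_{4^K}(\xi-\xi')$ are tight. Sums of regular variables, and their images under operators, are regular. The next proof uses a change of measure as in Le Cam's third lemma.

**Lemma 4.7.** *If $\xi$ is regular, then $C_\xi$ extends to a bounded operator on $L^2(\mathbf P)$. The distributions of the sums $\sum_kg_kC_\xi f_k$ form a tight family, where $(f_k)$ ranges over all finite orthonormal systems of centred functions and the $g_k$ are independent standard normal variables.*

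**Proof.** First let the $f_k$ be bounded. Regard them as functions of the first coordinate on $\Omega^2$, and put
$$\eta=\xi-\xi'-\sum_kf_kC_\xi f_k.$$
Then $\beta_{1/2}(\eta)<\infty$, and $C_\eta f_k=0$ by (C1) and (C2). Along a subsequence of $N=4^K$, the vector $N^{-1/2}\big(S_N(\eta),(S_N(f_k))_k\big)$ converges in distribution to some $(Z,g)$. Here $g=(g_k)$ is a standard normal vector.

Fix a real vector $a=(a_k)$, and put $h=N^{-1/2}\sum a_kf_k$. For large $N$, the products $\prod_{i\le N}(1+h(\omega_i))$ are densities, and they are bounded in $L^2$. Jointly with the above vector, they converge in distribution to $\exp(a\cdot g-|a|^2/2)$. Apply (8) to $\eta$, with $w_0=1$ and $\delta=O(N^{-1/2})$. In the limit,
$$\mathbf E\big[\Phi(Z)\exp(a\cdot g-|a|^2/2)\big]=\mathbf E\,\Phi(Z)$$
for every bounded Lipschitz $\Phi$ and every $a$. Hence $Z$ and $g$ are independent.

It follows that the two variables $Z\pm\sum g_kC_\xi f_k$ have the same distribution. This distribution is a limit point of the tight sequence $\mathcal L(2^{-K}S_{4^K}(\xi-\xi'))$. Taking the difference of the two variables proves tightness for bounded systems.

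In particular, $C_\xi f$ is bounded as $f$ runs over bounded centred functions of unit $L^2$-norm. So $C_\xi$ extends to $L^2$. Every finite centred orthonormal system is a limit of bounded ones, which completes the proof. $\square$

For a regular $\xi$, put $\mathcal H_\xi=(\ker C_\xi)^\perp\subset L^2$. By (C2), its elements are centred functions of $\xi$, and so it is separable. A *Gaussian subspace* will mean a separable closed subspace of $L^2$ consisting of centred Gaussian variables.

**Lemma 4.8.** *Let $\xi$ be regular, and let $\mathcal H_\xi$ be contained in a Gaussian subspace $\mathcal H$. For a finite-dimensional $W\subset\mathcal H$ with orthonormal basis $(f_k)$, put*
$$\Gamma_W=\sum_kf_kC_\xi f_k.$$
*As $W$ increases, this net converges in probability to a Gaussian variable $\Gamma(\xi)$, which does not depend on $\mathcal H$. Moreover, $\beta_{1/2}(\Gamma(\xi))<\infty$ and $C_{\Gamma(\xi)}=C_\xi$.*

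**Proof.** The finite sum $\Gamma_W$ does not depend on the basis. Suppose that the net is not Cauchy. Then there are $\varepsilon>0$ and mutually orthogonal subspaces $W_k$ with $\mathbf P(\|\Gamma_{W_k}\|>\varepsilon)>\varepsilon$. By Lemma 4.7, we may assume that $\mathcal L(\Gamma_{W_k})\to\lambda\ne\delta_0$.

The variables $\Gamma_{W_k}$ are independent. Taking sums of $j$ consecutive ones shows that all the powers $\lambda^{*j}$ lie in the closure of the tight family of Lemma 4.7. But $\lambda^{*j}=\lambda_{\sqrt j}$, since the same identity holds for each $\mathcal L(\Gamma_{W_k})$. This contradicts tightness.

The subspaces $W'\oplus W''$ with $W'\subset\mathcal H_\xi$ and $W''\subset\mathcal H\ominus\mathcal H_\xi$ are cofinal, and $\Gamma_{W''}=0$. So the limit does not depend on $\mathcal H$.

Choose increasing finite-dimensional subspaces $W_j$ with dense union in $\mathcal H$, such that $\Gamma_W$ is within $1/j$ of $\Gamma(\xi)$ in probability whenever $W\supset W_j$. For an orthonormal basis adapted to them,
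$$\Gamma(\xi)=\sum_kf_kC_\xi f_k$$
in probability. The terms are independent, so the series converges a.s. by Ottaviani's inequality. Thus $\Gamma(\xi)$ is Gaussian.

Let $T_j$ be the sum of the terms with $k>j$. The variable $\Gamma(\xi)-2T_j$ is distributed as $\Gamma(\xi)$, so the norms $\|T_j\|$ are uniformly integrable by Lemma 4.1. Hence $\beta_{1/2}(T_j)=\mathbf E\|T_j\|\to0$. By (C1) and (C3), for bounded $f$,
$$C_{\Gamma(\xi)}f=\lim_j\sum_{k\le j}\mathbf E[ff_k]\,C_\xi f_k=C_\xi f.\qquad\square$$

Taking $\mathcal H=\mathcal H_\xi$ and using (C2), we see that $\Gamma(\xi)$ is a function of $\xi$, and that this function is determined by $\mathcal L(\xi)$.

The last lemma concerns what is left when the Gaussian part is removed. It plays the part that the linearizability criterion plays in [21].

**Lemma 4.9.** *Let $\xi$ have all moments, and suppose that $\beta_\theta(\xi)<\infty$ and $C_\xi=0$. Then every limit distribution of $N^{-\theta}S_N(\xi)$, as $N\to\infty$, is a point mass.*

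**Proof.** Let $\Phi$ be $1$-Lipschitz with $|\Phi|\le1$. It suffices to show that the variance of $\Phi(N^{-\theta}S_N)$ tends to zero.

Put $\delta=N^{-\theta p/2}$, and let $w_0$ be the normalized indicator of the event $\{\|\xi\|\le1/\delta\}$. Since $N\mathbf P(\|\xi\|>1/\delta)\to0$, we may sample from $w_0\mathbf P$ and assume $w_0\le2$. Write $\mathbf E_0$ for $\mathbf E_{w_0}$. Under this measure, $\|N^{-\theta}\xi\|\le\delta$.

Put $\Phi_k(x)=\mathbf E_0\Phi(x+N^{-\theta}S_k)$. Fix $x$ and $1\le k\le N$, and let
$$\varphi=\Phi_{k-1}(x+N^{-\theta}\xi)-\Phi_k(x),\qquad\sigma^2=k\,\mathbf E_0\varphi^2.$$
Then $\mathbf E_0\varphi=0$, and $|\varphi|\le2\delta$ where $w_0>0$. Moreover,
$$\sigma^2=\mathbf E_0\Big[\Phi(x+N^{-\theta}S_k)\sum_{i\le k}\varphi(\omega_i)\Big]\le\sigma,$$
so $\sigma\le1$.

Let $D=\prod_{i\le k}(1+\varphi(\omega_i)/2)$. By orthogonality of the terms in its expansion,
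$$\mathbf E_0\Big(D-1-\frac12\sum_{i\le k}\varphi(\omega_i)\Big)^2\le e^{\sigma^2/4}-1-\frac{\sigma^2}4\le\frac{\sigma^4}{16}.$$
Therefore
$$\mathbf E_0\big[(D-1)\,\Phi(x+N^{-\theta}S_k)\big]\ge\frac{\sigma^2}2-\frac{\sigma^2}4=\frac{\sigma^2}4.$$
By (8) with $h=\varphi/2$, the left side is at most $cN^{-\theta p}(\delta k)^{\theta p}$, where $c$ now also depends on $\xi$. Thus, uniformly in $x$,
$$\mathbf E_0\varphi^2\le4c\,\delta^{\theta p}N^{-\theta p}k^{\theta p-1}.$$
This bounds the conditional variances of the increments of the martingale $\Phi_{N-j}(N^{-\theta}S_j)$, $0\le j\le N$. Summing over $k$, we find that the variance of $\Phi(N^{-\theta}S_N)$ is $O(\delta^{\theta p})$. $\square$

### 4.4. Completion of the proof

*Step 1: the variables are regular after centring.* By Lemmas 4.1–4.3, the polynomial $P_2$ annihilates $\mathcal L(L-L')$. By Lemma 4.4(a), $\beta_{1/2}(L-L')<\infty$ and the sums $2^{-K}S_{4^K}(L-L')$ have tight distributions.

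The variable $L-L'-2(\xi_i-\xi_i')$ is distributed as $L-L'$. Hence $\xi_i-\xi_i'$ has the same two properties. Lemma 4.5, applied in $G_i$, gives $z_i\in G_i$ such that $\xi_i-z_i$ is regular.

Replace $\xi_i$ by $\xi_i-z_i$ in $L$, $R_1$ and $R_2$. This preserves (3), because $\sum_k(-1)^k\binom rk(s+ku)=0$ for $r\ge2$. From now on we use (3) instead of (2), and all forms are regular.

*Step 2: the subspaces $\mathcal H_{\xi_i}$ are Gaussian.* Let $\mathcal B$ be the finite set of operators $Y\to F$ consisting of the embedding and the coefficients of $R_1$ and $R_2$. Consider the linear subspace
$$E=\sum_{B\in\mathcal B}\sum_{i=1}^nBC_{\xi_i}(L^2)\subset F.$$
It is the image of a Hilbert direct sum under a bounded operator. We give it the quotient Hilbert norm.

Let $\eta$ be a form with coefficients in the linear span of $\mathcal B$. By (C1) and (C2), $C_\eta$ is a bounded operator from $L^2$ to $E$. Fix $x\in E$, and use the Hilbert space adjoint to define a real random variable
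$$\ell(\eta)=C_\eta^*x.$$
The map $\ell$ is linear in $\eta$. By (C2), $\ell(\eta)$ is a function of $\eta$, and this function is determined by $\mathcal L(\eta)$.

We can therefore apply $\ell$ to the forms on the two sides of (3). Let $\chi$ be the characteristic function of $\ell(L)$, and let $\chi_0$ be that of $(\ell(R_1),\ell(R_2))$. We obtain
$$\chi_0(s,u)\prod_{k\ \mathrm{even}}\chi(s+ku)^{\binom rk}=\chi_0(s,u)\prod_{k\ \mathrm{odd}}\chi(s+ku)^{\binom rk}.$$
Near the origin no factor vanishes, so $\Delta_u^r\log\chi(s)=0$ there. Hence the continuous function $\log\chi$ is a polynomial near zero.

By Proposition 2.1, $\ell(L)=\sum_i\ell(\xi_i)$ is Gaussian. By Proposition 2.2, each $\ell(\xi_i)=C_{\xi_i}^*x$ is Gaussian. As $x$ ranges over $E$, these variables form a dense subspace of $\mathcal H_{\xi_i}$. So $\mathcal H_{\xi_i}$ is Gaussian.

*Step 3: removal of the Gaussian parts.* Apply Lemma 4.8 in $G_i$, and put $\zeta_i=\xi_i-\Gamma(\xi_i)$. The $\zeta_i$ are independent and have all moments. Also $\beta_{1/2}(\zeta_i)<\infty$ and $C_{\zeta_i}=0$.

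Let $\eta=\sum B_k\eta_k$ be a form. By independence, $\mathcal H=\bigoplus_k\mathcal H_{\eta_k}$ is a Gaussian subspace, and by (C1) it contains $\mathcal H_\eta$. Computing all Gaussian parts in this one subspace gives $\Gamma(\eta)=\sum B_k\Gamma(\eta_k)$. Thus $\eta-\Gamma(\eta)$ is the same form, with the $\zeta_i$ in place of the $\xi_i$.

The distribution of $\eta-\Gamma(\eta)$ depends only on that of $\eta$. Consequently (3) remains true when all $\xi_i$ are replaced by $\zeta_i$.

*Step 4: the remainders are constant.* Put $\eta=\sum_i(\zeta_i-\zeta_i')$ and $\nu=\mathcal L(\eta)$. Then $\eta$ is symmetric, has all moments, and satisfies $C_\eta=0$. By Lemma 4.3, $P_2$ annihilates $\nu$.

Suppose that $P_d$ annihilates $\nu$, where $2\le d\le r$. By Lemma 4.4(a), $\beta_{1/d}(\eta)<\infty$ and the variables $Z_K=2^{-K}S_{2^{dK}}(\eta)$ have tight distributions. By Lemma 4.9 and symmetry, $Z_K\to0$ in distribution. By Lemma 4.4(b), $P_{d+1}$ annihilates $\nu$. We conclude that $P_{r+1}=1$ annihilates $\nu$. That is,
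$$\nu*\kappa=\kappa$$
for some distribution $\kappa$.

We finish with the Choquet–Deny argument. For a bounded continuous function $f$, put $\Phi(x)=\int f(x+y)\,d\kappa(y)$. Then $\Phi(S_N(\eta))$ is a bounded martingale, and its limit is constant by the Hewitt–Savage law. Hence $\Phi(z)=\Phi(0)$ for every $z$ in the support of $\nu$.

So $\kappa$ is invariant under translation by such a $z$, and therefore by all its integer multiples. This forces $z=0$. Thus $\eta=0$ a.s. Since $\eta-2(\zeta_i-\zeta_i')$ is distributed as $\eta$, every $\zeta_i$ is constant. Therefore $\xi_i=\Gamma(\xi_i)+\zeta_i$ is Gaussian in $G_i$. $\square$

## 5. Proof of Theorem 3.3

### 5.1. A space with a slowly growing random walk

We may assume that $b_N\le1+\log N$. Define a decreasing sequence of positive numbers by
$$\tau_0=\tfrac12,\qquad 2^{k+1}(2\tau_{k+1})^{1-p}=\tau_k.\tag{9}$$
Choose positive integers $N_1<N_2<\dots$ such that $b_N\ge\tau_{k+1}^{-p}$ for $N>N_k$. Choose integers $0=l_0<l_1<\dots$ such that $2^{l_k}\ge N_k^3$ for $k\ge1$. Let $\Omega=\{0,1\}^{\mathbb N}$, and let $\mathcal Q_k$ be its partition according to the first $l_k$ digits.

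In the vector space of finitely supported signed measures on $\Omega$, consider the following *generators of level $k$*, for each $k\ge0$:

1. $2^k(\delta_a-\delta_b)$, where $a$ and $b$ lie in the same cell of $\mathcal Q_k$;
2. $\tau_k\sum_{a\in A}\pm\delta_a$, where the signs are arbitrary and $A$ has at most one point in each cell of $\mathcal Q_k$.

Put $\|x\|=\inf\sum|c_j|^p$, the infimum being taken over all finite representations $x=\sum c_jx_j$ by generators. This function is subadditive and $p$-homogeneous. Let $X$ be the completion of the quotient by its null space.

We have $\|\delta_a\|\le2$, and $\|\delta_a-\delta_b\|\le2^{-kp}$ for $a,b$ in one cell of $\mathcal Q_k$. So the map $a\mapsto\delta_a$ is continuous, and $X$ is separable. The main point is that these vectors do not vanish in $X$.

**Lemma 5.1.** *For every $a\in\Omega$ we have $\|\delta_a\|\ge\frac12$.*

**Proof.** Suppose that $\delta_a=\sum c_jx_j$ with $\sum|c_j|^p<\frac12$. Then also $\sum|c_j|<\frac12$. Let $v_k$ be the sum of the terms whose generators are of the second kind and of level greater than $k$. Put
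$$m_k=\max_{Q\in\mathcal Q_k}|v_k(Q)|.$$
Generators of the first kind have total mass zero. Those of the second kind and level $0$ have mass at most $\frac12$ in absolute value. Hence $m_0\ge\frac12=\tau_0$.

Fix $Q\in\mathcal Q_k$, and let $Q'$ range over the cells of $\mathcal Q_{k+1}$ contained in $Q$. The measure $v_k$ equals $\delta_a$ minus the terms not included in $v_k$. For the generator $x$ of each such term,
$$\sum_{Q'}|x(Q')|^p\le2^{k+1}.$$
Indeed, a generator of the second kind and of level at most $k$ has at most one atom in $Q$. A generator of the first kind either gives mass zero to every $Q'$, or has two atoms of size at most $2^k$. Therefore
$$\sum_{Q'}|v_k(Q')|^p\le1+2^k\le2^{k+1}.$$

On the other hand, a generator of the second kind and level $k+1$ has at most one atom in $Q'$. So $|v_k(Q')|\le m_{k+1}+\tau_{k+1}$. Combining the last two estimates, we get
$$m_k\le2^{k+1}(m_{k+1}+\tau_{k+1})^{1-p}.$$
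By (9), the inequality $m_k\ge\tau_k$ implies $m_{k+1}\ge\tau_{k+1}$. Thus $m_k>0$ for all $k$. This is impossible, since the representation is finite and so $v_k=0$ for large $k$. $\square$

Let $\zeta=\varepsilon\delta_\omega$, where $\omega$ is uniformly distributed on $\Omega$ and $\varepsilon$ is an independent symmetric sign. By Lemma 5.1, $\zeta$ takes values in a compact subset of $X\setminus\{0\}$.

Let $N_k<N\le N_{k+1}$. With probability at least $1-N^22^{-l_{k+1}}\ge1-1/N$, a sample of $N$ points falls into distinct cells of $\mathcal Q_{k+1}$. In that case $\|S_N(\zeta)\|\le\tau_{k+1}^{-p}\le b_N$. In any case $\|S_N(\zeta)\|\le2N$. Hence $\mathbf E\|S_N(\zeta)\|\le b_N+2$, which proves (a).

### 5.2. Stable distributions of arbitrary index

We use the series of LePage, Woodroofe and Zinn [15]. Let $T_1<T_2<\dots$ be the points of a Poisson process of unit rate. Let $\zeta_i$ be independent copies of $\zeta$, independent of this process. Put
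$$\xi=\sum_{i\ge1}T_i^{-1/\alpha}\zeta_i.\tag{10}$$

To prove convergence, let $I$ be a finite nonempty set and let $0\le a_i\le A$. Write $a_i=A\sum_{j\ge1}2^{-j}e_{ij}$ with $e_{ij}\in\{0,1\}$. Part (a) gives
$$\mathbf E\Big\|\sum_{i\in I}a_i\zeta_i\Big\|\le A^p\sum_{j\ge1}2^{-jp}\,\mathbf E\Big\|\sum_{i\in I}e_{ij}\zeta_i\Big\|\le cA^p(1+\log|I|).$$
So, given the $T_i$, any part of (10) with indices in $[2^k,2^{k+1})$ has mean norm at most $c(k+1)T_{2^k}^{-p/\alpha}$. These bounds are a.s. summable, because $T_i/i\to1$. Conditionally on the $T_i$, the series thus converges in mean, and hence a.s., as its terms are independent. Its sum is symmetric.

The numbers $sT_i^{-1/\alpha}$ form a Poisson process on $(0,\infty)$, with mean number $s^\alpha x^{-\alpha}$ of points above $x$. The union of independent processes with parameters $s$ and $u$ is the process with parameter $(s^\alpha+u^\alpha)^{1/\alpha}$. Sum the terms corresponding to the points above $x$, and let $x\to0$. This gives the identity in (b).

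Finally, $\xi-2T_1^{-1/\alpha}\zeta_1$ is distributed as $\xi$. Since $\|\zeta_1\|\ge\frac12$ and $\mathbf E\,T_1^{-1}=\infty$, it follows that $\mathbf E\|\xi\|^{\alpha/p}=\infty$. By Lemma 4.1, $\xi$ is not Gaussian. $\square$
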